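\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,esint}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{{\textstyle\fint}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\osc}{\operatorname*{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Pointwise and optimal error bounds for PDE-regularized learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a function from local averages or point values by a
least squares fit regularized with the energy of an inexact elliptic PDE.
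Gr\"aser and Alathur Srinivasan bounded the $L^2$ error of this method in terms
of the largest gap in the data. We show that the error is dominated pointwise by
the solution of a Schr\"odinger equation whose potential is the weighted density
of the data. The coefficients are only bounded and measurable, and no covering
assumption is made. This determines the worst case $L^q$ error for an $L^p$
residual up to constants, for all $1\le q\le p\le\infty$. For point values and
$p>d/2$, a suitable choice of averaging sets removes the H\"older error term of
the earlier bound and makes the method optimal among all algorithms, for every
point set whose gaps are smaller than a fixed constant. Finally, we prove the
rate $m^{-2/d}$ that was observed numerically for $m$ random data points.
\end{abstract}

\maketitle

\section{Introduction}

Finitely many observations do not determine a function $u:\Omega\to\R$ on a domain
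$\Omega\subset\R^d$, so every learning method needs prior information. In physical
applications this is often a partial differential equation (PDE)
\begin{align*}
  \tilde Lu:=-\operatorname{div}(\tilde\alpha\nabla u)+\tilde\sigma u\approx\tilde f
\end{align*}
that holds up to an unknown residual $g=\tilde f-\tilde Lu$. Given approximations
$b_i$ of the averages $\av_{B_i}u$ over sets $B_1,\dots,B_m$, Gr\"aser and Alathur
Srinivasan~\cite{GA} proposed to approximate $u$ by the minimizer $\tilde u$ of
\begin{align}\label{eq:intro_functional}
  \frac1{2\delta}\sum_{i=1}^m|B_i|\,\bigl|\av_{B_i}v-b_i\bigr|^2
  +\int_\Omega\Bigl(\frac{\tilde\alpha}2|\nabla v|^2+\frac{\tilde\sigma}2v^2-\tilde fv\Bigr).
\end{align}
Suppose that the $B_i$ can be enlarged to convex sets of comparable volume and of
diameter at most $R$ which cover $\Omega$ with bounded overlap, and let
$\delta\asymp R^2$. Their main theorem then gives
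$\|\tilde u-u\|_{L^2}\le CR^2\|g\|_{L^2}$ for exact averages. If $u$ is
$\lambda$-H\"older continuous, $\lambda\le1$, and $b_i=u(x_i)$ for points
$x_i\in B_i$, the bound becomes
\begin{align}\label{eq:old}
  \|\tilde u-u\|_{L^2}\le CR^2\|g\|_{L^2}+Cr^\lambda,\qquad r=\max_i\diam B_i .
\end{align}
This leaves three issues open.

\textbf{Irregular data:}
A single gap in the data determines $R$, and the bound does not say where the error
is located. For data attached to a quasi-uniform mesh, locality is known from
numerical homogenization, where energy minimizers with prescribed or penalized
averages decay exponentially~\cite{MP,Owhadi,CEL}. Decay of this type also underlies
maximum norm bounds for kernel methods on quasi-uniform points~\cite{HNSW}. Chen and
Hou~\cite{CH} determined the effect of small averaging sets on a lattice. For data
with gaps of many sizes there is no single decay length. One would like to use the
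maximum principle instead, but the nonlocal data term in~\eqref{eq:intro_functional}
destroys it.

\textbf{Point values:}
The last term in~\eqref{eq:old} is at best of first order, and it remains when the
PDE is exact. Rough polyharmonic splines~\cite{OZB} avoid such a term for $d\le3$ by
using a fourth order problem. Their error is again estimated by the largest gap. For
Sobolev spaces on convex domains, Krieg and Sonnleitner~\cite{KS} showed that the best
possible error is governed by an integral norm of the distance to the data points.
They use an algorithm designed for this purpose and ask for similar bounds for
existing methods. When $\tilde\alpha$ is only measurable, $u$ need not have second
derivatives, and their local polynomial approximation does not apply.

\textbf{Random points:}
The experiments in~\cite{GA} use $m$ uniformly distributed points and show errors of
order $m^{-2/d}$, also for point values. The theory there loses logarithmic factors,
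because of gaps and clusters, and gives at best $m^{-1/d}$ for point values. The
statistical literature on PDE penalties~\cite{AKNS,DBBB}, including the recent minimax
results~\cite{Doumeche,Gogolashvili}, treats a different problem. It penalizes the
squared residual, and its rates are driven by random noise in the observations.

\textbf{Our contribution:}
We replace the covering assumptions by the one-sided condition $\delta\gtrsim Mr^2$,
where $M$ is the overlap of the $B_i$. Local weights $\delta_i$ are also allowed. For
sets with $|B_i|\gtrsim(\diam B_i)^d$ and exact averages, Theorem~\ref{thm:pointwise}
states that
\begin{align*}
  |\tilde u-u|\le C\bigl(-\operatorname{div}\tilde\alpha\nabla+\eps\mu\bigr)^{-1}|g|
  \quad\text{in }\Omega,\qquad
  \mu=\tilde\sigma+\delta^{-1}\sum_i\one_{B_i},
\end{align*}
with $C,\eps>0$ independent of the number and position of the sets. Let $W$ solve the
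Neumann problem $-\operatorname{div}(\tilde\alpha\nabla W)+\mu W=1$. For sets of any
shape, Theorem~\ref{thm:norms} gives
\begin{align*}
  \|\tilde u-u\|_{L^q}\le C\|W\|_{L^\gamma}\|g\|_{L^p},\qquad
  1\le q\le p\le\infty,\quad \frac1\gamma=\frac1q-\frac1p,
\end{align*}
together with a matching lower bound. Up to the constant, the main theorem
of~\cite{GA} follows from the case $p=q=2$.

For values at points $X=\{x_1,\dots,x_m\}$ and $p>d/2$ we choose the $B_i$ as mean
value sets of $\tilde L$ and correct the $b_i$ by known quantities. The resulting
affine method satisfies
\begin{align*}
  \|\tilde u-u\|_{L^q}\le C\|\operatorname{dist}(\cdot,X)\|_{L^{2\gamma}}^2\|g\|_{L^p}
\end{align*}
with no further term (Theorem~\ref{thm:points}). No algorithm using the same values
is better by more than a constant factor (Theorem~\ref{thm:lower}). For the
unmodified scheme of the experiments in~\cite{GA} we prove the rate $m^{-2/d}$ in
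mean square, in every dimension (Theorem~\ref{thm:random}). Unlike the constants
in~\cite[Theorem~1]{GA}, ours are not explicit, and they depend on the dimension and
on the contrast of $\tilde\alpha$.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:bounds} develops a
substitute for the maximum principle and derives the deterministic bounds.
Section~\ref{sec:galerkin} treats discretizations, and Section~\ref{sec:random}
random points.

\section{Problem setting}\label{sec:setting}

\subsection{Auxiliary PDE and residual}
Let $\Omega\subset\R^d$ be a bounded, connected Lipschitz domain. Distances, diameters
and Lipschitz constants refer to the length metric $\dd$ of $\Omega$, which is
equivalent to the Euclidean metric. Its balls are denoted by $\Omega(x,s)$, Euclidean
balls by $\Ball(x,s)$, and $D=\diam\Omega$. There is $c_0\in(0,1)$ such that
$\Omega(x,s)$ contains a Euclidean ball of radius $c_0s$ whenever $s\le D$. In
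particular $|\Omega(x,s)|\asymp\min\{s,D\}^d$. Moreover the Poincar\'e inequality
\begin{align}\label{eq:poincare}
  \int_U|v-\av_Uv|^2\le Cs^2\int_U|\nabla v|^2,\qquad U=\Omega(x,s),
\end{align}
holds, see~\cite[Chapter~3]{GSC}. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$,
$(\cdot,\cdot)$ for the $L^2(\Omega)$ product, and $p'$ for the conjugate exponent.

Let $V$ consist of the functions in $H^1(\Omega)$ whose trace vanishes on a given,
possibly empty, measurable part of $\partial\Omega$. Let $\tilde\alpha$ be measurable
with $0<\tilde\alpha_{\min}\le\tilde\alpha\le\tilde\alpha_{\max}$, let
$0\le\tilde\sigma\in L^\infty(\Omega)$, and let $\tilde f\in L^2(\Omega)$. For
$0\le\nu\in L^\infty(\Omega)$ put
\begin{align*}
  a_\nu(v,w)=\int_\Omega\tilde\alpha\nabla v\cdot\nabla w+\nu vw,\qquad
  \tilde a=a_{\tilde\sigma},\qquad
  L=-\operatorname{div}\tilde\alpha\nabla,\qquad \tilde L=L+\tilde\sigma .
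\end{align*}
As in~\cite[Theorem~1]{GA}, we assume that the target $u\in V$ has a residual
$g\in L^2(\Omega)$, that is,
\begin{align*}
  (\tilde f,v)-\tilde a(u,v)=(g,v)\qquad\forall v\in V.
\end{align*}

\subsection{PDE-regularized learning problem}
Let $B_1,\dots,B_m\subset\Omega$ be sets of positive measure, with weights
$\delta_i>0$ and data $b_i\in\R$. We define $\tilde u$ as the minimizer in $V$ of
\begin{align*}
  \tilde J(v)=\sum_i\frac{|B_i|}{2\delta_i}\bigl|\av_{B_i}v-b_i\bigr|^2
  +\frac12\tilde a(v,v)-(\tilde f,v).
\end{align*}
For $\delta_i=\delta$ this is~\eqref{eq:intro_functional}. With the data errors
$\xi_i=b_i-\av_{B_i}u$ we set
\begin{align*}
  \Pi v=\sum_i\delta_i^{-1}\bigl(\av_{B_i}v\bigr)\one_{B_i},\qquad
  \mu=\tilde\sigma+\sum_i\delta_i^{-1}\one_{B_i},\qquad
  \Xi=\sum_i\delta_i^{-1}\xi_i\one_{B_i}.
\end{align*}
The symmetric form $\tilde c(v,w)=\tilde a(v,w)+(\Pi v,w)$ is positive on nonzero
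constants and hence coercive on $H^1(\Omega)$. Define $T:L^2(\Omega)\to V$ by
$\tilde c(TF,v)=(F,v)$ for all $v\in V$. The Euler--Lagrange equation of $\tilde J$
gives
\begin{align}\label{eq:error}
  \tilde u-u=T(g+\Xi).
\end{align}

\begin{definition}\label{def:admissible}
The sets and weights are \emph{admissible} with constant $\Lambda\ge1$ if there is an
$\ell$-Lipschitz function $r:\Omega\to(0,D]$ with $\inf r>0$ such that
\begin{align*}
  \diam B_i\le r\ \text{ on }B_i\text{ for all }i,\qquad \mu r^2\le\Lambda\ \text{ in }\Omega.
\end{align*}
Here $\ell\in(0,1/20]$ is the number fixed in Lemma~\ref{lem:smoothing}. It depends
only on $\Omega$, $\tilde\alpha_{\min}$, $\tilde\alpha_{\max}$ and $\Lambda$.
\end{definition}

If $\delta_i=\delta$ and each point lies in at most $M$ of the sets, we may take the
constant $r=\max_i\diam B_i$ and any
$\Lambda\ge\max\{1,\|\tilde\sigma\|_\infty D^2+Mr^2/\delta\}$. Large parts of $\Omega$
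may be free of data.

Constants $C,c>0$ may depend on $\Omega$, $\tilde\alpha_{\min}$,
$\tilde\alpha_{\max}$, $\|\tilde\sigma\|_\infty$, $\Lambda$ and on Lebesgue exponents.
They do not otherwise depend on the sets, weights or data.

\subsection{Local elliptic estimates}
For $v\in H^1(\Omega)$, the inequality $(L+\nu)v\le f$ means that
$a_\nu(v,\varphi)\le(f,\varphi)$ for all $0\le\varphi\in H^1(\Omega)$. Equations are
understood in the same way, so they include the Neumann condition. For
$\nu\not\equiv0$ the solution operator $G_\nu=(L+\nu)^{-1}$ is symmetric and preserves
positivity. We use the following form of the De Giorgi--Nash--Moser estimates.

\begin{proposition}\label{prop:local}
Let $0\le v\in H^1(\Omega)$, $f\in L^2(\Omega)$, $x\in\Omega$ and $s>0$. Write
$[v]_{p,s}=(\av_{\Omega(x,s)}|v|^p)^{1/p}$, with the essential supremum for $p=\infty$.
\begin{enumerate}
\item[(a)] If $Lv\le f$, $1\le p\le q\le\infty$ and $1/p-1/q\le1/d$, then
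  $[v]_{q,s}\le C[v]_{1,2s}+Cs^2[f]_{p,2s}$.
\item[(b)] If $(L+\nu)v=f\ge0$ and $0\le\nu\le As^{-2}$ on $\Omega(x,2s)$, then
  $[v]_{1,s}+s^2[f]_{1,s}\le C_A\inf_{\Omega(x,s)}v$.
\item[(c)] If $Lv=f$ and $0<\theta\le1$, then
  $\osc_{\Omega(x,\theta s)}v\le C\theta^\beta([v]_{\infty,s}+s^2[f]_{\infty,s})$.
\end{enumerate}
Apart from the exponents and $A$, the constants and $\beta>0$ depend only on $\Omega$,
$\tilde\alpha_{\min}$ and $\tilde\alpha_{\max}$.
\end{proposition}

On interior balls, where only the local equation is needed, these are local
boundedness, the weak Harnack inequality and the H\"older
estimate~\cite[Sections~8.6--8.9]{GT}. The terms with $f$ in (a) and (b) come from the
upper and lower bounds for the Green's function of a ball~\cite{LSW,Stampacchia}.
Flattening the boundary, even reflection and a chain of balls give the stated form.
The case $s>2D$ reduces to $s=2D$, using $\int f=\int\nu v$ in (b). Below we refer to
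these estimates as (a), (b) and (c).

We also need Kato's inequality:
\begin{align}\label{eq:kato}
  v\in V,\quad a_{\tilde\sigma+\nu}(v,\cdot)=(f,\cdot)\text{ on }V
  \qquad\Longrightarrow\qquad (L+\nu)|v|\le|f| .
\end{align}
It follows by testing with $\varphi\max\{-1,\min\{1,nv\}\}\in V$ for bounded
$0\le\varphi\in H^1(\Omega)$ and letting $n\to\infty$. Since $\Pi$ maps into
$L^\infty(\Omega)$, \eqref{eq:kato} and (a) show that $TF$ is bounded if $F$ is.

\section{Error bounds for PDE-regularized learning}\label{sec:bounds}

In Subsections~\ref{sec:comparison} and~\ref{sec:analysis} the sets and weights are
assumed to be admissible.

\subsection{Localized Poincar\'e inequality and a comparison principle}
\label{sec:comparison}
We begin by comparing the nonlocal form $\tilde c$ with the local form $a_\mu$.

\begin{lemma}\label{lem:cover}
There are finitely many balls $U_k=\Omega(y_k,3r(y_k))$ covering $\Omega$ such that
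each $B_i$ lies in some $U_{k(i)}$. For $3\le A\le1/(2\ell)$ the balls
$\Omega(y_k,Ar(y_k))$ have overlap at most $C_A$. For $v\in H^1(\Omega)$,
\begin{align}\label{eq:variance}
  \sum_{i:\,k(i)=k}\delta_i^{-1}\int_{B_i}|v-\av_{B_i}v|^2\le C\Lambda\int_{U_k}|\nabla v|^2
\end{align}
with $C=C(\Omega)$. Consequently
\begin{align}\label{eq:forms}
  \tilde c(v,v)\le a_\mu(v,v)\le C\tilde c(v,v).
\end{align}
\end{lemma}

\begin{proof}
Choose a maximal family of disjoint balls $\Omega(y_k,r(y_k)/2)$. For each $x$ there
is a $k$ with $\dd(x,y_k)<(r(x)+r(y_k))/2$. Then $r(x)\le1.1\,r(y_k)$, so $U_k$ contains
$x$ and every $B_i\ni x$. If $x\in\Omega(y_k,Ar(y_k))$, then
$r(x)/r(y_k)\in[1/2,3/2]$, and comparing volumes bounds the overlap.

The left side of~\eqref{eq:variance} does not decrease if we replace $\av_{B_i}v$ by
$\av_{U_k}v$. It is then at most $\int_{U_k}\mu|v-\av_{U_k}v|^2$, and
\eqref{eq:poincare} applies. The sum of these left sides over $k$ equals
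$a_\mu(v,v)-\tilde c(v,v)$, which gives~\eqref{eq:forms}.
\end{proof}

An inequality between forms does not imply a pointwise inequality between solutions.
To obtain one we use a version of Picone's identity (cf.~\cite{Agmon,AH}) with two
positive supersolutions. The nonlocal term can be controlled if both vary little on
the sets $B_i$. Given $\vartheta>0$, we call a bounded function $\phi$ with positive
infimum \emph{flat} if
\begin{align*}
  \sup_{\Omega(x,3r(x))}\phi\le(1+\vartheta)\inf_{\Omega(x,3r(x))}\phi\qquad\forall x\in\Omega.
\end{align*}

\begin{lemma}\label{lem:picone}
There is $\vartheta\in(0,1/7]$, depending only on $\Omega$, $\tilde\alpha_{\min}$ and
$\Lambda$, with the following property. Let $0<\eps\le\vartheta$ and
$0\le\omega,\omega'\in L^\infty(\Omega)$, and suppose that $\phi=G_{\eps\mu}\omega$ and
$\psi=G_{\eps\mu}\omega'$ are flat. Then $|F|\le\omega$ implies
$(|TF|,\omega')\le(\phi,\omega')$.
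\end{lemma}

\begin{proof}
Write $TF=\phi z$ with $z\in V\cap L^\infty(\Omega)$. The product rule gives
\begin{align*}
  2\nabla(\phi z)\cdot\nabla(\psi z)-\nabla\phi\cdot\nabla(\psi z^2)
  -\nabla\psi\cdot\nabla(\phi z^2)=2\phi\psi|\nabla z|^2 .
\end{align*}
Test the equations of $TF$, $\phi$ and $\psi$ with $2\psi z$, $-\psi z^2$ and
$-\phi z^2$, respectively, and add. This yields
\begin{align}\label{eq:picone}
  \int\omega'\phi z^2+2\mathcal Q=\int\psi\,(2Fz-\omega z^2)\le(\psi,\omega)=(\phi,\omega'),
\end{align}
where
\begin{align*}
  \mathcal Q=\int\phi\psi\bigl(\tilde\alpha|\nabla z|^2+(1-\eps)\tilde\sigma z^2\bigr)
  +\sum_i\frac{|B_i|}{\delta_i}
  \Bigl(\av_{B_i}(\phi z)\,\av_{B_i}(\psi z)-\eps\,\av_{B_i}(\phi\psi z^2)\Bigr).
\end{align*}

We claim that $\mathcal Q\ge0$. Let $\phi_k,\psi_k$ be the infima of $\phi,\psi$ on
$U_k$. Fix $i$ and put $k=k(i)$, $z_i=\av_{B_i}z$ and $n_i=(\av_{B_i}z^2)^{1/2}$. By
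flatness, both $\phi_k^{-1}\av_{B_i}(\phi z)$ and $\psi_k^{-1}\av_{B_i}(\psi z)$ differ
from $z_i$ by at most $\vartheta n_i$, and $\phi\psi\le4\phi_k\psi_k$ on $B_i$. Since
$|z_i|\le n_i$ and $7\vartheta\le1$, the $i$-th bracket is at least
\begin{align*}
  \phi_k\psi_k\bigl(z_i^2-(3\vartheta+4\eps)n_i^2\bigr)
  \ge-7\vartheta\phi_k\psi_k(n_i^2-z_i^2)
  =-7\vartheta\phi_k\psi_k\,\av_{B_i}|z-z_i|^2 .
\end{align*}
By~\eqref{eq:variance} and the bounded overlap, the sum over $i$ is at least
$-C\Lambda\vartheta\int\phi\psi|\nabla z|^2$. The claim follows if
$C\Lambda\vartheta\le\tilde\alpha_{\min}$.

Now~\eqref{eq:picone} and the Cauchy--Schwarz inequality give
$(|TF|,\omega')^2\le(\phi z^2,\omega')(\phi,\omega')\le(\phi,\omega')^2$.
\end{proof}

We fix this $\vartheta$ and construct flat supersolutions by smoothing the right hand
side on a scale larger than $r$. For $K\ge3$ let
\begin{align*}
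  \ell=\frac{2^{-d-4}}K,\quad \eps=\min\Bigl\{\vartheta,\frac1{2\Lambda K^2}\Bigr\},\quad
  \tau=Kr,\quad \nu=\tau^{-2},\quad G=G_{\eps\mu},\quad Pf=\nu G_\nu f .
\end{align*}
The adjoint of $P$ is $P^*f=G_\nu(\nu f)$. We have $\eps\mu\le\nu/2$, and
$\tau/\tau(x)\in[1/2,3/2]$ on $\Omega(x,2^{d+3}\tau(x))$.

\begin{lemma}\label{lem:smoothing}
One can fix $K$, depending only on $\Omega$, $\tilde\alpha_{\min}$,
$\tilde\alpha_{\max}$ and $\Lambda$, such that the following holds for all
$0\le f\in L^\infty(\Omega)$ with $f\not\equiv0$.
\begin{enumerate}
\item[(i)] $G_\nu f\le Gf$, $P^*Gf\le2Gf$ and $GPf\le2Gf$.
\item[(ii)] On $U=\Omega(x,\tau(x))$ we have $\av_Uf\le C\inf_UP^*f$ and
  $\av_Uf\le C\inf_UPf$.
\item[(iii)] For $\omega=P^df$ the function $\phi=G\omega$ is flat, and
  $\tau^2\omega\le C\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $K$. The resolvent identity gives
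\begin{align*}
  Gf=G_\nu f+G_\nu\bigl((\nu-\eps\mu)Gf\bigr)\ge G_\nu f+\tfrac12P^*Gf .
\end{align*}
This proves the first two inequalities in (i), and the third is the transpose of the
second. Part (ii) is (b) applied to $G_\nu(\nu f)$ and to $G_\nu f$.

For (iii) put $v_j=\tau^2P^jf$ for $0\le j\le d$, and $v_{d+1}=\phi$. Then
\begin{align*}
  (L+\nu_j)v_{j+1}=\nu v_j,\qquad 0\le j\le d,
\end{align*}
with $\nu_j=\nu$ for $j<d$ and $\nu_d=\eps\mu\le\nu$. Fix $x$ and let $s=\tau(x)$,
$s_j=2^{d+1-j}s$ and $\phi_*=\inf_{\Omega(x,s)}\phi$. By (b) we have
$[v_j]_{1,s_0}\le C[v_{j+1}]_{1,s_0}$ and $[\phi]_{1,s_0}\le C\phi_*$. Hence
$[v_j]_{1,s_0}\le C\phi_*$ for all $j$. With $1/q_j=\max\{1-j/d,0\}$, estimate (a) gives
\begin{align*}
  [v_{j+1}]_{q_{j+1},s_{j+1}}\le C\phi_*+C[v_j]_{q_j,s_j}.
\end{align*}
Starting from $q_0=1$, we obtain $v_d\le C\phi_*$ and $\phi\le C\phi_*$ on
$\Omega(x,s)$. The first bound shows $\tau^2\omega\le C\phi$. Together they show
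$s^2|L\phi|\le C\phi_*$ on $\Omega(x,s)$, so (c) yields
\begin{align*}
  \osc_{\Omega(x,3r(x))}\phi\le C(3/K)^\beta\phi_* .
\end{align*}
Choose $K$ such that $C(3/K)^\beta\le\vartheta$. Finally, (a) and (b) with radius $2D$
show that $\phi$ is bounded and has a positive infimum.
\end{proof}

\begin{proposition}\label{prop:comparison}
Let $0\le\omega\in L^\infty(\Omega)$. Suppose that $\phi=G\omega$ is flat and
$r^2\omega\le A\phi$. Then $|F|\le\omega$ implies $|TF|\le C_A\phi$.
\end{proposition}

\begin{proof}
Let $e=TF$. By Lemma~\ref{lem:smoothing}(iii) we may apply Lemma~\ref{lem:picone} with
$\omega'=P^df$ for every bounded $f\ge0$, $f\not\equiv0$. With
Lemma~\ref{lem:smoothing}(i) this shows $(P^*)^d|e|\le(P^*)^d\phi\le2^d\phi$. Applying
Lemma~\ref{lem:smoothing}(ii) $d$ times, we get
\begin{align}\label{eq:mean}
  \av_{\Omega(x,\tau(x))}|e|\le C\phi(x)\qquad\forall x\in\Omega .
\end{align}

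The number $S=\sup|e|/\phi$ is finite. Every $B_i$ that meets $\Omega(x,r(x))$ lies in
$\Omega(x,3r(x))$. By~\eqref{eq:kato} we have $L|e|\le\omega+\Pi|e|$, and by flatness
\begin{align*}
  \omega+\Pi|e|\le Cr(x)^{-2}(A+\Lambda S)\phi(x)\qquad\text{on }\Omega(x,r(x)).
\end{align*}
Use (a) with $p=q=\infty$ and $s=\theta r(x)$, $0<\theta\le1/2$. In view
of~\eqref{eq:mean} this gives
\begin{align*}
  |e(x)|\le\bigl(C(K/\theta)^d+C\theta^2(A+\Lambda S)\bigr)\phi(x).
\end{align*}
Choose $\theta$ with $C\theta^2\Lambda\le1/2$, divide by $\phi(x)$, and take the
supremum over $x$.
\end{proof}

\subsection{Error analysis}\label{sec:analysis}
We can now prove the pointwise bound.

\begin{theorem}\label{thm:pointwise}
Let the sets and weights be admissible and let $G=(L+\eps\mu)^{-1}$. Then, almost
everywhere in $\Omega$,
\begin{align}\label{eq:pointwise1}
  |\tilde u-u|\le C\|g\|_\infty\,G1+C\max_i|\xi_i| .
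\end{align}
If in addition $|B_i|\ge c_1(\diam B_i)^d$ for all $i$, then, with $C$ depending also
on $c_1$,
\begin{align}\label{eq:pointwise2}
  |\tilde u-u|\le C\,G|g+\Xi|\le C\,G|g|+C\eps^{-1}\max_i|\xi_i| .
\end{align}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:smoothing} gives $P^d1\ge c$ and $GP^d1\le2^dG1$. Moreover
$G\mu=1/\eps$ is constant and hence flat. Proposition~\ref{prop:comparison} with
$\omega=P^d1$ and with $\omega=\mu$ therefore shows
\begin{align}\label{eq:Tbounds}
  |F|\le1\ \Longrightarrow\ |TF|\le C\,G1,\qquad\qquad
  |F|\le\mu\ \Longrightarrow\ |TF|\le C .
\end{align}
Since $|\Xi|\le\mu\max_i|\xi_i|$, \eqref{eq:pointwise1} follows from~\eqref{eq:error}.

For~\eqref{eq:pointwise2} we show $|TF|\le CG|F|$. By density we may assume that $F$ is
bounded. Let $\tilde G$ be the solution operator of $a_{\tilde\sigma+\nu}$ on $V$, and
let $Z=(\nu-\Pi)\tilde G$. Then $\tilde c(\tilde GF,v)=(F-ZF,v)$ for $v\in V$. Thus
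$T=\tilde G+TZ$, and
\begin{align}\label{eq:expansion}
  TF=\sum_{j=0}^{d-1}\tilde GZ^jF+TZ^dF .
\end{align}
By~\eqref{eq:kato} we have $|\tilde GF|\le v:=G_\nu|F|$. For $x\in B_i$, estimate (b)
with $s=2\diam B_i$ and the assumption on $|B_i|$ give $\av_{B_i}v\le Cv(x)$. Hence
$\Pi v\le C\mu v\le C\nu v$, and so $|ZF|\le CP|F|$. Iterating, $|Z^jF|\le CP^j|F|$ for
$j\le d$.

It follows that the $j$-th summand in~\eqref{eq:expansion} is bounded by $CGP^j|F|$.
By Lemma~\ref{lem:smoothing}(iii) and Proposition~\ref{prop:comparison}, the last term
is bounded by $CGP^d|F|$. Finally $GP^j|F|\le2^jG|F|$.
\end{proof}

\begin{remark}
The dependence on $\Lambda$ cannot be removed. Take $\Omega=(0,1)$, $u=\tilde f=0$,
$B_1=(\frac14,\frac12)$, $B_2=B_1+t$ with small $t>0$, $b_1=0$ and $b_2=1$. As
$\delta\to0$, the averages of $\tilde u$ tend to the data. Since
$|\av_{B_2}v-\av_{B_1}v|\le8t\|v\|_\infty$, we get
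$\liminf_{\delta\to0}\|\tilde u\|_\infty\ge1/(8t)$, although $g=0$ and
$\max_i|\xi_i|=1$.
\end{remark}

To pass to norms we use the torsion or landscape function~\cite{FM}
\begin{align*}
  W=(L+\mu)^{-1}1 .
\end{align*}
It can be computed before any data are observed. For the Dirichlet Laplacian, the
first assertion of the next lemma is due to van den Berg and Carroll~\cite{BC} if
$\gamma=\infty$, and to Brasco and Ruffini~\cite{BR} if $\gamma<\infty$. We include a
proof for our setting.

\begin{lemma}\label{lem:torsion}
Let $0\le\chi\in L^\infty(\Omega)$, $\chi\not\equiv0$, and $w=G_\chi1$. For
$1\le\gamma\le\infty$ put $t=2\gamma/(\gamma+1)\in[1,2]$ and
\begin{align*}
  S_\gamma(\chi)=\sup_{0\ne v\in H^1(\Omega)}\frac{\|v\|_t^2}{a_\chi(v,v)} .
\end{align*}
Then $S_\gamma(\chi)\le\|w\|_\gamma\le CS_\gamma(\chi)$, with $C$ independent of
$\chi$. If $w\le D^2$, this remains true when the supremum is restricted to
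$H^1_0(\Omega)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:local}, $w$ is continuous, bounded, and has a positive
infimum. Testing its equation with $v^2/w$, first for bounded $v$, gives
$\int v^2/w\le a_\chi(v,v)$. H\"older's inequality gives
$\|v\|_t^2\le\|w\|_\gamma\int v^2/w$. This proves the first inequality. For the second,
let $d_\partial$ denote the distance to $\partial\Omega$.

\emph{The case $\gamma<\infty$.} Put $H=\int w^\gamma$. Testing with $w^\gamma$ gives
\begin{align}\label{eq:wgamma}
  \int\gamma\tilde\alpha w^{\gamma-1}|\nabla w|^2+\chi w^{\gamma+1}=H .
\end{align}
Thus $v=w^{(\gamma+1)/2}$ satisfies $a_\chi(v,v)\le CH$ and
$\|v\|_t^2=H^{1+1/\gamma}$, as required.

If $w\le D^2$, take instead
$v=w^{\gamma/2}\min\{\sqrt w,Ad_\partial\}\in H^1_0(\Omega)$. By~\eqref{eq:wgamma},
$a_\chi(v,v)\le C_AH$. It suffices to show that $\int_Ew^\gamma\le H/2$ for
$E=\{Ad_\partial<\sqrt w\}$ and a large constant $A$. For large $A$, the set $E$ is
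covered by finitely many fixed Lipschitz charts. Each chart is a union of parallel
segments $\Sigma$ of fixed length starting on $\partial\Omega$, along which
$d_\partial$ is comparable to arc length. Hence $\Sigma\cap E$ has length at most
$CA^{-1}\sup_\Sigma\sqrt w$, and for almost every $\Sigma$,
\begin{align*}
  \int_{\Sigma\cap E}w^\gamma\le\frac CA\sup_\Sigma w^{\gamma+1/2}
  \le\frac CA\int_\Sigma\bigl(w^{\gamma+1/2}+w^{\gamma-1/2}|\nabla w|\bigr).
\end{align*}
Integrate over the segments and use $w\le D^2$, the Cauchy--Schwarz inequality
and~\eqref{eq:wgamma}. The result is $\int_Ew^\gamma\le CH/A$.

\emph{The case $\gamma=\infty$.} Put $H=\sup w$ and choose $x$ with $w(x)>H/2$. Let
$s=c\sqrt H$ with a small constant $c\le1$. Since $Lw\le1$, (a) gives
$\av_{\Omega(x,2s)}w\ge H/C$. Let $\zeta$ be a cutoff function that equals one on
$\Omega(x,2s)$, vanishes outside $\Omega(x,4s)$, and satisfies $|\nabla\zeta|\le1/s$.
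Then
\begin{align*}
  a_\chi(\zeta w,\zeta w)=\int\zeta^2w+\tilde\alpha w^2|\nabla\zeta|^2\le CH|\Omega(x,2s)|,
  \qquad\|\zeta w\|_2^2\ge C^{-1}H^2|\Omega(x,2s)| .
\end{align*}
This proves the second inequality. If $H\le D^2$, multiply $\zeta$ by
$\min\{1,Ad_\partial/s\}$. Within $\Omega(x,2s)$ this changes $\zeta$ on a set of
measure at most $Cs^d/A$. Since $w\le H$, both bounds persist for a large constant $A$.
\end{proof}

Let $\|T\|_{p\to q}$ be the supremum of $\|TF\|_q/\|F\|_p$ over bounded $F\ne0$. If
$\tilde a$ is coercive on $V$, every such $F$ is the residual of some target. In that
case $\|T\|_{p\to q}$ is the worst case error for exact averages and $\|g\|_p\le1$.

\begin{theorem}\label{thm:norms}
Let the sets and weights be admissible, $1\le q\le p\le\infty$ and $1/\gamma=1/q-1/p$.
Then $\|T\|_{p\to q}\le C\|W\|_\gamma$, and
\begin{align}\label{eq:normbound}
  \|\tilde u-u\|_q\le C\|W\|_\gamma\|g\|_p
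  +C\min\bigl\{\|W\|_\gamma\|\Xi\|_p,\ \max_i|\xi_i|\bigr\}.
\end{align}
If $V=H^1(\Omega)$ or $W\le D^2$, then also $\|T\|_{p\to q}\ge c\|W\|_\gamma$.
\end{theorem}

\begin{proof}
By~\eqref{eq:Tbounds} and Lemma~\ref{lem:torsion},
\begin{align*}
  \|T\|_{\infty\to\gamma}\le C\|G_{\eps\mu}1\|_\gamma\le CS_\gamma(\eps\mu)
  \le C\eps^{-1}S_\gamma(\mu)\le C\eps^{-1}\|W\|_\gamma .
\end{align*}
Since $T$ is symmetric, $\|T\|_{\gamma'\to1}$ has the same bound. The point $(1/p,1/q)$
lies on the segment from $(0,1/\gamma)$ to $(1/\gamma',1)$, so the Riesz--Thorin theorem
gives the upper bound. It extends to $F\in L^2\cap L^p$ by truncation.
Then~\eqref{eq:normbound} follows from~\eqref{eq:error} and~\eqref{eq:Tbounds}.

For the lower bound let $t=2\gamma/(\gamma+1)$. The point $(1/t',1/t)$ is the midpoint
of $(1/p,1/q)$ and $(1/q',1/p')$. Symmetry and interpolation give
$\|T\|_{t'\to t}\le C\|T\|_{p\to q}$. For $v\in V$ and bounded $F$, we have
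by~\eqref{eq:forms}
\begin{align*}
  (F,v)^2=\tilde c(TF,v)^2\le(F,TF)\,\tilde c(v,v)\le\|T\|_{t'\to t}\|F\|_{t'}^2\,a_\mu(v,v).
\end{align*}
Hence $\|v\|_t^2\le C\|T\|_{p\to q}\,a_\mu(v,v)$ for all $v\in V$. Since
$H^1_0(\Omega)\subset V$, Lemma~\ref{lem:torsion} completes the proof.
\end{proof}

To compare this with~\cite{GA}, let $\delta_i=\delta$. Suppose that there are convex
domains $B_i\subset K_i\subset\Omega$ with diameter at most $R$ and overlap at most $M$
whose closures cover $\Omega$. Let $\eta=1$ if $K_i=B_i$ for all $i$, and
$\eta=3\max_i|K_i|/|B_i|$ otherwise. By~\cite[Lemma~6]{GA},
\begin{align}\label{eq:Gamma}
  \|v\|_2^2\le\Gamma\,\tilde c(v,v)\quad\forall v\in H^1(\Omega),\qquad
  \Gamma=\eta\max\Bigl\{\frac{R^2M}{\pi^2\tilde\alpha_{\min}},\delta\Bigr\}.
\end{align}

\begin{corollary}\label{cor:old}
In this situation suppose that $M\max_i(\diam B_i)^2\le A\delta$. Then
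$\|W\|_\infty\le C\Gamma$ and
\begin{align*}
  \|\tilde u-u\|_p\le C_A\Gamma\bigl(\|g\|_p+\|\Xi\|_p\bigr),\qquad1\le p\le\infty .
\end{align*}
\end{corollary}

\begin{proof}
The sets and weights are admissible with constant $r$. By~\eqref{eq:Gamma}
and~\eqref{eq:forms} we have $S_\infty(\mu)\le\Gamma$. Apply Lemma~\ref{lem:torsion}
and Theorem~\ref{thm:norms}.
\end{proof}

The hypothesis holds for every problem that is well-balanced in the sense
of~\cite{GA}, that is, for $\delta\asymp MR^2$. The PDE and data error terms of that
paper are $\|g\|_2$ and $\delta\|\Xi\|_2$. So the case $p=2$ is the $L^2$ bound
of~\cite[Theorem~1]{GA}, up to the constant.

\subsection{Point data}\label{sec:points}
The term $r^\lambda$ in~\eqref{eq:old} arises because a point value is not an average.
We remove it by choosing sets on which $\tilde L$ has a mean value property. The
construction of such sets from an obstacle problem is due to
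Caffarelli~\cite{Caffarelli} and was carried out by Blank and Hao~\cite{BH} for
$\tilde\sigma=0$. We follow their strategy, which rests on quadratic nondegeneracy, and
include the zero order term and the bounds needed here.

\begin{lemma}\label{lem:meanvalue}
Let $Y=\Ball(x_0,s)\subset\Omega$ and $\kappa=C_0s^{-d}$, where $C_0$ is a sufficiently
large constant. There are an open set $B\subset\Ball(x_0,s/4)$ and a function $\Phi\ge0$
vanishing almost everywhere outside $B$ such that, for all $p\in[1,\infty]$ with $p>d/2$,
\begin{align}\label{eq:Phi}
  |B|\ge cs^d,\qquad\int\Phi\ge cs^2,\qquad\|\Phi\|_{p'}\le Cs^{2-d/p},
\end{align}
and
\begin{align}\label{eq:meanvalue}
  v(x_0)=\kappa\int_Bv+\int_Y\Phi\,\tilde Lv
  \qquad\text{for all }v\in H^1(Y)\text{ with }\tilde Lv\in L^p(Y).
\end{align}
\end{lemma}

\begin{proof}
\emph{Nondegeneracy.} Let $v\ge0$ be a continuous $H^1$ function with
$Lv\le-\kappa\one_{\{v>0\}}$ in $\Ball(x,\varrho)$. Put
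$H(\varrho)=\kappa^{-1}\varrho^{-2}\sup_{\Ball(x,\varrho)}v$. Testing with $\zeta^2v$
for a cutoff function $\zeta$ gives $\kappa\int\zeta^2v\le C\int v^2|\nabla\zeta|^2$.
Together with (a) this yields $H(\varrho/4)\le C_1H(\varrho)^2$. If
$H(\varrho)\le1/C_1$, then $H(4^{-j}\varrho)\le1/C_1$ for all $j$, and so $v(x)=0$. Thus
\begin{align}\label{eq:nondeg}
  v(x)>0\quad\Longrightarrow\quad\sup_{\Ball(x,\varrho)}v>\kappa\varrho^2/C_1 .
\end{align}

\emph{Approximation.} For $0<t<s/32$ let $f_t=\one_{\Ball(x_0,t)}/|\Ball(x_0,t)|$. Let
$\Phi_t$ minimize
\begin{align*}
  \frac12\tilde a(v,v)+\kappa\int\max\{v,0\}-\int f_tv
\end{align*}
in $H^1_0(Y)$. Passing to the positive part does not increase this functional, so
$\Phi_t\ge0$. The optimality condition is $\tilde L\Phi_t=f_t-\kappa\chi_t$, where
$0\le\chi_t\le1$ and $\chi_t=1$ on $\{\Phi_t>0\}$.

For bounded $\varphi\ge0$ let $z\in H^1_0(Y)$ solve $\tilde Lz=\varphi$. Then
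$0\le z\le Cs^{2-d/p}\|\varphi\|_p$ by~\cite[Theorem~8.16]{GT}, and
$\int\Phi_t\varphi\le\int f_tz$. Hence $\|\Phi_t\|_{p'}\le Cs^{2-d/p}$, with $C$
independent of $t$ and $\kappa$. The case $p=\infty$ and (a) give $\Phi_t\le Cs^{2-d}$
on $\Ball(x,s/32)$ whenever $s/8\le|x-x_0|\le s/4$. If $C_0$ is large,
\eqref{eq:nondeg} forces $\Phi_t=0$ on this annulus. We redefine $\Phi_t$ and $\chi_t$
as zero outside $\Ball(x_0,s/8)$. The equation remains valid and can now be tested with
any $v\in H^1(Y)$. For $v$ as in~\eqref{eq:meanvalue} we get
\begin{align}\label{eq:approxmean}
  \int f_tv=\kappa\int\chi_tv+\int\Phi_t\,\tilde Lv .
\end{align}

\emph{The limit.} By (a), (c) and Caccioppoli's inequality, there is a sequence $t\to0$
along which $\Phi_t\to\Phi$ locally uniformly and weakly in $H^1_{\rm loc}$ on
$Y\setminus\{x_0\}$, and $\chi_t\to\chi$ weakly-$*$ in $L^\infty$. The $L^{p'}$ bounds
pass to $\Phi$, and $\int\Phi_t\varphi\to\int\Phi\varphi$ for $\varphi\in L^p$, $p>d/2$.
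Let $B=\{x\ne x_0:\Phi(x)>0\}$. Then $\chi=1$ on $B$ and $\tilde L\Phi=-\kappa\chi$ away
from $x_0$.

Let $x\in Y\setminus B$, $x\ne x_0$, and let $\varrho$ be small. Since $\Phi(x)=0$, the
inhomogeneous Harnack inequality~\cite[Theorems~8.17 and~8.18]{GT} gives
$\Phi\le C\kappa\varrho^2$ on $\Ball(x,2\varrho)$. Caccioppoli's inequality then gives
$\|\nabla\Phi\|_{L^2(\Ball(x,\varrho))}\le C\kappa\varrho^{1+d/2}$. Test the equation
with a cutoff function and use that $\nabla\Phi=0$ almost everywhere outside $B$. This
yields
\begin{align*}
  \int_{\Ball(x,\varrho/2)}\chi\le C\varrho^{d/2}\,|B\cap\Ball(x,\varrho)|^{1/2}.
\end{align*}
By Lebesgue's differentiation theorem, $\chi=0$ almost everywhere outside $B$. The
functions $v$ in~\eqref{eq:meanvalue} are continuous because $p>d/2$.
So~\eqref{eq:approxmean} converges to~\eqref{eq:meanvalue}.

\emph{Lower bounds.} Apply~\eqref{eq:meanvalue} to the positive solution of
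$\tilde Lv=0$ with $v=1$ on $\partial Y$. Harnack's inequality gives $1\le C\kappa|B|$,
so $|B|\ge cs^d$. In particular $B$ contains a point $x$ with $|x-x_0|\ge c's$.
Now~\eqref{eq:nondeg} and (a) with radius $c's/4$ give $\int\Phi\ge cs^2$.
\end{proof}

Let $X=\{x_1,\dots,x_m\}\subset\Omega$, and let $u_i$ be an observed value of $u(x_i)$.
Put
\begin{align*}
  \rho=\dd(\cdot,X),\qquad R=\sup\rho,
\end{align*}
and assume that $R\le c_0D/4$. Let $\ell$ correspond to
$\Lambda=\|\tilde\sigma\|_\infty D^2+2$. Define $A_0=4/c_0+6$,
$\ell_0=\min\{\ell,1/(5A_0)\}$ and
\begin{align}\label{eq:scale}
  r(x)=\sup_{y\in\Omega}\bigl(\rho(y)-\ell_0\dd(x,y)\bigr).
\end{align}
This function is $\ell_0$-Lipschitz, satisfies $\rho\le r\le R$, and has a positive
infimum because $X$ is finite.

Let $r_i=r(x_i)$ and $Y_i=\Ball(x_i,r_i)$. Choose a maximal index set $I$ such that the
balls $Y_i$, $i\in I$, are disjoint and contained in $\Omega$. Only these indices enter
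$\tilde J$. For $i\in I$ take $B_i$, $\Phi_i$ and $\kappa_i$ from
Lemma~\ref{lem:meanvalue} for the ball $Y_i$, and set
\begin{align}\label{eq:pointdata}
  \delta_i=r_i^2,\qquad
  b_i=\frac1{\kappa_i|B_i|}\Bigl(u_i-\int\Phi_i\tilde f\Bigr).
\end{align}
This requires one local obstacle problem for each $i\in I$, which is radial if the
coefficients are constant. The construction uses neither $p$, $q$ nor the size of $g$.

\begin{theorem}\label{thm:points}
Let $1\le q\le p\le\infty$, $p>d/2$, $1/\gamma=1/q-1/p$, and
$\tilde f,g\in L^2(\Omega)\cap L^p(\Omega)$. For every finite set $X\subset\Omega$ with
$R\le c_0D/4$, the minimizer $\tilde u$ for the choice~\eqref{eq:pointdata} satisfies
\begin{align*}
  \|\tilde u-u\|_q\le C\|\rho\|_{2\gamma}^2\|g\|_p+C\max_i|u_i-u(x_i)| .
\end{align*}
If~\eqref{eq:scale} is replaced by the constant $r=R$, so that all weights equal
$\delta=R^2$, the bound holds with $R^2$ in place of $\|\rho\|_{2\gamma}^2$.
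\end{theorem}

\begin{proof}
We treat both choices of $r$ together. The sets $B_i$ are disjoint, and on $B_i$ we have
$\diam B_i\le r_i/2\le r\le\sqrt2\,r_i$. So the sets and weights are admissible.

\emph{The data error.} Since $\tilde Lu=\tilde f-g$, \eqref{eq:meanvalue} gives
\begin{align*}
  \xi_i=-\frac{\int\Phi_ig}{\kappa_i|B_i|}+\frac{u_i-u(x_i)}{\kappa_i|B_i|}.
\end{align*}
Split $\Xi=\Xi'+\Xi''$ accordingly. By~\eqref{eq:Phi} we have $\kappa_i|B_i|\ge c$ and
$|\Xi'|\le Cr_i^{-d/p}\|g\|_{L^p(Y_i)}$ on $B_i$. As the $Y_i$ are disjoint,
\begin{align}\label{eq:Xi}
  \|\Xi'\|_p\le C\|g\|_p,\qquad|\Xi''|\le C\mu\max_i|u_i-u(x_i)| .
\end{align}
By~\eqref{eq:error}, \eqref{eq:Tbounds} and Theorem~\ref{thm:norms}, it remains to bound
$\|W\|_\gamma$.

\emph{The function $W$.} Fix $x$ and let $U=\Omega(x,A_0r(x))$. On $U$ we have
$r/r(x)\in[0.8,1.2]$. The ball $\Omega(x,4r(x)/c_0)$ contains a Euclidean ball
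$\Ball(y,4r(x))$. There is a data point $x_j$ with $\dd(x_j,y)=\rho(y)\le1.2\,r(x)$, and
then $Y_j\subset\Ball(y,4r(x))\subset\Omega$. By maximality, $Y_j$ meets some $Y_i$ with
$i\in I$. The Lipschitz bound gives $r_i\le1.3\,r(x)$. Hence $Y_i\subset U$,
$r_i\ge0.8\,r(x)$ and $|B_i|\ge c|U|$. With~\eqref{eq:poincare} we obtain
\begin{align*}
  \int_U\frac{v^2}{r^2}\le C\int_U|\nabla v|^2+\frac C{r_i^2}\int_{B_i}v^2
  \le C\int_U\bigl(\tilde\alpha|\nabla v|^2+\mu v^2\bigr)\qquad\forall v\in H^1(\Omega).
\end{align*}
Sum over the centers $x=y_k$ of Lemma~\ref{lem:cover}, applied with $\ell_0$ in place of
$\ell$. This gives $\int v^2/r^2\le Ca_\mu(v,v)$. By H\"older's inequality
$S_\gamma(\mu)\le C\|r^2\|_\gamma$, and Lemma~\ref{lem:torsion} yields
\begin{align}\label{eq:Wr}
  \|W\|_\gamma\le C\|r\|_{2\gamma}^2 .
\end{align}
This settles the case $r=R$.

\emph{Comparison of $r$ and $\rho$.} Let $r$ be given by~\eqref{eq:scale}. For
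$x\in\Omega$ choose $y$ with $\rho(y)-\ell_0\dd(x,y)\ge r(x)/2$. Then
$|x-y|\le\rho(y)/\ell_0$, and $\rho\ge\rho(y)/2$ on $\Omega(y,\rho(y)/2)$. So the
Hardy--Littlewood maximal function of $\rho\one_\Omega$ at $x$ is at least
$c\rho(y)\ge cr(x)/2$. Since $2\gamma\ge2$, the maximal inequality gives
$\|r\|_{2\gamma}\le C\|\rho\|_{2\gamma}$.
\end{proof}

In particular, if the PDE and the point values are exact, then $\tilde u=u$.

\subsection{Optimality}
The bound of Theorem~\ref{thm:points} cannot be improved by changing the algorithm. As
in~\cite{KS}, we place functions in the gaps of $X$. Smooth bump functions are not
suitable here, because for measurable $\tilde\alpha$ their residual need not be a
function. Lemma~\ref{lem:meanvalue} provides a replacement.

\begin{theorem}\label{thm:lower}
Let $p,q,\gamma$ and $\tilde f$ be as in Theorem~\ref{thm:points}, and suppose that the
auxiliary PDE has a solution $u_0\in V$. Let $\mathcal U$ be the set of all $u\in V$
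with a bounded residual satisfying $\|g\|_p\le1$. For every set $X\subset\Omega$ of
$m\ge1$ points and every map $\mathcal M:\R^m\to L^q(\Omega)$,
\begin{align*}
  \sup_{u\in\mathcal U}\|\mathcal M(u(x_1),\dots,u(x_m))-u\|_q\ge c\|\rho\|_{2\gamma}^2 .
\end{align*}
\end{theorem}

\begin{proof}
Let $Y=\Ball(x_0,s)\subset\Omega$. Apply Lemma~\ref{lem:meanvalue} to $Y$ and to
$\Ball(x_0,\theta s)$, and mark the objects for the smaller ball by a prime.
By~\eqref{eq:Phi} we can fix a constant $\theta\in(0,1)$ such that
$\int(\Phi-\Phi')\ge cs^2$. Let $z\in H^1_0(Y)$ solve
$\tilde Lz=\kappa'\one_{B'}-\kappa\one_B$. Subtracting the two
identities~\eqref{eq:meanvalue} gives
\begin{align*}
  \int(\Phi-\Phi')\,\tilde Lv=\int(\kappa'\one_{B'}-\kappa\one_B)\,v=\int z\,\tilde Lv
\end{align*}
for all $v\in H^1_0(Y)$ with bounded $\tilde Lv$. Hence $z=\Phi-\Phi'$, and $z$ has
compact support in $Y$. A suitable multiple $v_Y$ of $z$, extended by zero, therefore
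satisfies
\begin{align*}
  v_Y\in V,\qquad|\tilde Lv_Y|\le\one_Y,\qquad\|v_Y\|_q\ge cs^{2+d/q}.
\end{align*}

Let $v\ne0$ be a finite linear combination of such functions for disjoint balls in
$\Omega\setminus X$. Then $u_0\pm v/\|\tilde Lv\|_p$ belong to $\mathcal U$ and agree on
$X$. So the supremum in the theorem is at least $\|v\|_q/\|\tilde Lv\|_p$. If $p=q$, a
single ball of radius $cR$ gives the assertion.

Let $q<p$. Apply Vitali's covering lemma to the balls $\Omega(y,\rho(y)/10)$,
$y\in\Omega\setminus X$, and pass to the Euclidean balls of $c_0$ times the radius that
they contain. This gives finitely many disjoint balls $Y_k\subset\Omega\setminus X$ with
radii $s_k$ such that
\begin{align*}
  H:=\sum_ks_k^{2\gamma+d}\ge c\int\rho^{2\gamma}.
\end{align*}
For $v=\sum_ks_k^{2\gamma/p}v_{Y_k}$ we have $\|\tilde Lv\|_p\le CH^{1/p}$. Since
$q(2\gamma/p+2)=2\gamma$, we also have $\|v\|_q\ge cH^{1/q}$. The quotient is at least
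$cH^{1/\gamma}\ge c\|\rho\|_{2\gamma}^2$.
\end{proof}

\section{Generalized Galerkin discretization}\label{sec:galerkin}

Let $V_h$ be any subset of $V$, for example a finite element space or a set of neural
networks, and let $\tilde u_h$ minimize $\tilde J$ in $V_h$. Write
$\|v\|_{\tilde c}^2=\tilde c(v,v)$. The nonlinear C\'ea lemma
of~\cite[Lemma~7]{GA} combines with the results above as follows.

\begin{corollary}\label{cor:galerkin}
Let the sets and weights be admissible, $1\le\gamma\le\infty$ and
$t=2\gamma/(\gamma+1)$. Then
\begin{align*}
  \|\tilde u_h-u\|_t\le C\|W\|_\gamma\|g+\Xi\|_{t'}
  +C\|W\|_\gamma^{1/2}\inf_{v\in V_h}\|v-u\|_{\tilde c}.
\end{align*}
In the situation of Theorem~\ref{thm:points} with $r=R$, $p\ge2$ and $u_i=u(x_i)$,
\begin{align*}
  \|\tilde u_h-u\|_2\le CR^2\|g\|_p
  +C\inf_{v\in V_h}\bigl(R\|\nabla(v-u)\|_2+\|v-u\|_2\bigr).
\end{align*}
\end{corollary}

\begin{proof}
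Since $2\tilde J(v)-2\tilde J(\tilde u)=\|v-\tilde u\|_{\tilde c}^2$, the function
$\tilde u_h$ is a best approximation of $\tilde u$ in $V_h$. Hence
$\|\tilde u_h-u\|_{\tilde c}\le2\|\tilde u-u\|_{\tilde c}+\|v-u\|_{\tilde c}$ for all
$v\in V_h$. Lemma~\ref{lem:torsion} and~\eqref{eq:forms} give
$\|\cdot\|_t\le C\|W\|_\gamma^{1/2}\|\cdot\|_{\tilde c}$. Testing~\eqref{eq:error} with
$\tilde u-u$ then shows
$\|\tilde u-u\|_{\tilde c}\le C\|W\|_\gamma^{1/2}\|g+\Xi\|_{t'}$. This proves the first
bound. For the second, take $\gamma=\infty$ and use~\eqref{eq:Xi}, \eqref{eq:Wr} and
$\mu\le\Lambda R^{-2}$.
\end{proof}

The second bound has the form of~\cite[Corollary~4]{GA} without the term $r^\lambda$.

\section{Randomly distributed data}\label{sec:random}

We finally analyze the scheme of the experiments in~\cite[Subsections~4.3 and~5.1]{GA}
without any modification. Let $\Omega=(0,1)^d$, $Q>1$, $m\ge2$, and
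\begin{align}\label{eq:heuristic}
  s=(Qm)^{-1/d},\qquad B_i=x_i+(-\tfrac s2,\tfrac s2)^d,\qquad
  \delta_i=\delta=\frac{d\,m^{-2/d}}{\pi^2\tilde\alpha_{\min}},
\end{align}
where the $x_i$ are independent and uniformly distributed in $[s/2,1-s/2]^d$. The
overlap $N=\sum_i\one_{B_i}$ is not bounded uniformly in $m$, so
Definition~\ref{def:admissible} does not hold with a fixed $\Lambda$. We use instead a
weighted energy estimate in the manner of Agmon~\cite{Agmon}, with a weight adapted to
the sample. In this section constants may depend on $Q$.

\begin{theorem}\label{thm:random}
For the choice~\eqref{eq:heuristic} and exact averages,
\begin{align*}
  \bigl(\E\|\tilde u-u\|_2^2\bigr)^{1/2}\le Cm^{-2/d}\|g\|_2 .
\end{align*}
If $u\in H^2(\Omega)$ and $b_i=u(x_i)$, which is well defined almost surely, then
\begin{align*}
  \bigl(\E\|\tilde u-u\|_2^2\bigr)^{1/2}\le Cm^{-2/d}\bigl(\|g\|_2+\|D^2u\|_2\bigr).
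\end{align*}
\end{theorem}

\begin{proof}
Let $e=\tilde u-u$ and $F=g+\Xi$. Note that $\delta\asymp s^2$ and $ms^d=1/Q$.

\emph{A random scale.} Fix $x\in\Omega$ and put $\theta=1/(2d+4)$. Let $t$ run through
the powers of two with $t\ge t_0$, where the constant $t_0$ is a power of two with
$t_0^\theta\ge4$, to be chosen below. Divide $\Omega$ into $J^d$ congruent cubes, where
$J=\lceil(t^\theta s)^{-1}\rceil$. Call $t$ \emph{good} if each of these cubes that meets
$\Omega(x,ts)$ contains some $B_i$, and if $N\le t^{1/2}$ on $\Omega(x,ts)$.

We estimate probabilities conditionally on any one of the points. If $J=1$, the first
condition always holds. Otherwise the cubes have side length at least
$t^\theta s/2\ge2s$. A given cube then contains no $B_i$ with probability at most
$\exp(-(m-1)(t^\theta s/4)^d)\le\exp(-ct^{\theta d})$, and at most $Ct^d$ cubes meet
$\Omega(x,ts)$. For the second condition, cover $\Omega(x,ts)$ by $Ct^d$ cubes of side
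length $s$. The number of $B_i$ meeting one of them is at most one plus a binomial
variable with bounded mean. It exceeds $t^{1/2}$ with probability at most
$C\exp(-t^{1/2})$. So $t$ fails to be good with conditional probability at most
$Ct^d\exp(-ct^{\theta d})$.

Let $t_x\ge t_0$ be the least power of two such that all $t\ge t_x$ are good. Then
\begin{align}\label{eq:moments}
  \E\bigl[t_x^{2d+3}\bigm|x_i\bigr]\le C(t_0)\qquad\text{for all }x\text{ and }i.
\end{align}

\emph{Weighted coercivity.} For a convex domain $U\supset B_i$, \cite[Lemma~4]{GA}
states that
\begin{align*}
  \int_Uv^2\le3\frac{|U|}{|B_i|}
  \Bigl(\frac{(\diam U)^2}{\pi^2}\int_U|\nabla v|^2+|B_i|\,|\av_{B_i}v|^2\Bigr).
\end{align*}
For good $t$ we sum this over the cubes meeting $\Omega(x,ts)$. Their side length is at
most $t^\theta s$, and $\theta(d+2)=1/2$. Hence
$\int_{\Omega(x,ts)}v^2\le Ct^{1/2}s^2\tilde c(v,v)$.

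Let $w(y)=t_x+|y-x|/s$. The least power of two $t\ge w(y)$ is good, and it satisfies
$t\le2w(y)$ and $y\in\Omega(x,ts)$. Therefore
$1/w\le2\sum_{t\ge t_x}t^{-1}\one_{\Omega(x,ts)}$, and
\begin{align}\label{eq:weighted}
  N\le(2w)^{1/2},\qquad\int\frac{v^2}w\le Cs^2\,\tilde c(v,v)\quad\forall v\in H^1(\Omega),
\end{align}
with $C$ independent of $t_0$.

\emph{Weighted energy estimate.} Put $\zeta=w^{-d-1}$. Expanding both forms gives
\begin{multline*}
  \tilde c(\zeta e,\zeta e)=\tilde c(e,\zeta^2e)+\int\tilde\alpha|\nabla\zeta|^2e^2\\
  -\frac1{2\delta}\sum_i\frac1{|B_i|}\int_{B_i}\int_{B_i}
  (\zeta(y)-\zeta(y'))^2e(y)e(y')\,dy\,dy' .
\end{multline*}
We have $|\nabla\zeta|\le C\zeta/(sw)$, and $w$ varies by a bounded factor on each $B_i$.
By~\eqref{eq:weighted}, the last two terms are at most
\begin{align*}
  Cs^{-2}\int(1+N)w^{-2}\zeta^2e^2
  \le Ct_0^{-1/2}s^{-2}\int\frac{(\zeta e)^2}w
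  \le Ct_0^{-1/2}\,\tilde c(\zeta e,\zeta e).
\end{align*}
Fix $t_0$ such that $Ct_0^{-1/2}\le1/2$. Then
$\tilde c(\zeta e,\zeta e)\le2(\zeta F,\zeta e)$. The Cauchy--Schwarz inequality
and~\eqref{eq:weighted} give $\int\zeta^2e^2/w\le Cs^4\int w\zeta^2F^2$. Since
$F^2\le2g^2+Cs^{-4}N\sum_i\xi_i^2\one_{B_i}$ and $w\zeta^2(1+N)\le Cw^{-2d}$, we arrive at
\begin{align*}
  \int_{\Omega(x,s)}e^2\le Ct_x^{2d+3}\int_\Omega\Bigl(1+\frac{|y-x|}s\Bigr)^{-2d}
  \Bigl(s^4g(y)^2+\sum_i\xi_i^2\one_{B_i}(y)\Bigr)dy .
\end{align*}

\emph{Expectation.} The term $\xi_i^2\one_{B_i}(y)$ depends on the sample only through
$x_i$. Take expectations, use~\eqref{eq:moments}, integrate over $x\in\Omega$, and divide
by $s^d$. This gives
\begin{align*}
  \E\|e\|_2^2\le Cs^4\|g\|_2^2+Cms^d\,\E\xi_1^2 ,
\end{align*}
which proves the first assertion. For point values let $B=(-s/2,s/2)^d$. The linear term
in Taylor's formula has mean zero on $B$, so almost surely
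\begin{align*}
  \xi_1=-\frac1{|B|}\int_B\int_0^1(1-\lambda)\,z^{\mathsf T}D^2u(x_1+\lambda z)\,z\,d\lambda\,dz .
\end{align*}
This holds for smooth $u$, and for $u\in H^2(\Omega)$ by density. The density of $x_1$ is
at most $(1-Q^{-1/d})^{-d}$. Minkowski's inequality therefore gives
$\E\xi_1^2\le Cs^4\|D^2u\|_2^2$, and the second assertion follows.
\end{proof}

\end{document}
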